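# A Worst-Case Distribution Proof of the Uniform Risk Bound for Active Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the uniform bound of Amini, Usunier, Laviolette, Lacasse and Gallinari [1] for actively learned ranking functions. The original proof leaves its quantitative part to Hoeffding's inequality. We instead consider a distribution for which the required estimate would fail by the largest factor, and show with one first derivative that a linear reweighting would make it fail by more. The argument uses no concentration inequality, moment generating function or Markov inequality. It gives the original constants, simultaneously for all query sets, and does not need deterministic labels.

## 1 Introduction

This paper revisits the guarantee behind the selective sampling strategy of [1]. There, a learner queries the instances on which it disagrees most with a reference ranking function. Following Kääriäinen [7], its risk is bounded by the risk of the reference plus their expected disagreement (see [3] for recent bounds of this type). The main result, Theorem 8 of [1], states that this expected disagreement can be bounded using the instances left unqueried, although the queries were chosen adaptively.

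The known proof has two parts. (a) The sample compression argument of [8,4] fixes a query set and then sums the failure probabilities over all such sets. (b) Hoeffding's inequality [5] bounds each of these probabilities. Part (a) is bookkeeping, and we keep it. The difficulty lies in part (b): as we show below, the theorem implies in return the inequality that it cites. A simpler proof therefore has to simplify this part.

The simplest treatment of (b) known to us applies Markov's inequality to an exponential moment, bounds that moment by Hoeffding's lemma, and optimizes a parameter [12]. Recent compression bounds for real-valued losses also go through exponential moments [2]. The combinatorial and encoding proofs surveyed in [11] give a relative entropy bound for binary variables, which must still be extended to $[0,1]$-valued variables and combined with Pinsker's inequality. The stability proof of [13] loses the constant in the exponent.

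The work closest in method to ours is that of Meester [10], which follows [6,9]. It maximizes a tail probability over the distributions with a given mean, derives first-order conditions, and solves them for two summands. We let the mean vary as well, and maximize the *ratio* of the tail probability to the desired bound. A single perturbation then suffices, and the maximizer never has to be identified. To our knowledge this argument is new, although its ingredients are classical. The perturbation is the first-order term of exponential tilting, the derivative is an instance of the score-function identity, and the constant comes, as in [12], from Popoviciu's bound of $1/4$ on the variance.

After fixing the setting in section 2, we give the whole proof in section 3. In section 4 we compare it with the earlier one.

## 2 Notation

We work in the setting of [1]. Let $\sigma_A$ be the set of permutations of $A$ alternatives. A ranking function maps the instance space $\mathcal X$ to $\sigma_A$. Labels are preference relations on the alternatives, so they form a finite set $\mathcal L$. The label of $x$ belongs to a known subset $\mathcal L_x\subseteq\mathcal L$. Examples $(x,\ell)$ follow a distribution $\mathcal D$ with marginal $\mathcal D_{\mathcal X}$, and all maps are assumed measurable.

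Given a cost $c:\sigma_A\times\mathcal L\to[0,1]$, the risk of $\bar f$ is $\epsilon(\bar f)=\mathbb E\,c(\bar f(x),\ell)$, and $\hat\epsilon_Z(\bar f)$ is its average cost on a sample $Z$. The disagreement of two ranking functions at $x$ is

$$d_c(\bar f(x),\bar g(x))=\max_{\ell\in\mathcal L_x}\,[\,c(\bar f(x),\ell)-c(\bar g(x),\ell)\,].\tag{1}$$

As in [1], $d_c$ is taken to have values in $[0,1]$.¹ A randomized ranking function is a distribution over finitely many ranking functions, and $c$ and $d_c$ extend to it by averaging. Since $\sigma_A$ and $\mathcal L$ are finite, *the disagreement of two fixed, possibly randomized, ranking functions takes finitely many values*.

The learner receives a labeled sample $Z$ of size $n$ and a pool $x'_1,\dots,x'_m$ whose labels $\ell'_1,\dots,\ell'_m$ are hidden until queried. All $n+m$ examples are i.i.d. from $\mathcal D$. This includes the case $\ell'_j=\phi(x'_j)$ of Assumption 7 in [1]. The reference $\bar g$ is any randomized ranking function such that $(Z,\bar g)$ is independent of the pool and its labels.

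Each query reveals $k$ labels. As in [1], the learner has a reconstruction function: each index set $I\subseteq\{1,\dots,m\}$ of size $kt$ defines a ranking function $\mathcal R_I$ that depends only on $Z$ and $(x'_i,\ell'_i)_{i\in I}$, and the learner outputs $\mathcal R_I$ when $I$ is the set it has queried. We write

$$\Delta_I=\mathbb E_{x\sim\mathcal D_{\mathcal X}}\,d_c(\mathcal R_I(x),\bar g(x)),\qquad \hat\Delta_I=\frac1{m-|I|}\sum_{j\notin I}d_c(\mathcal R_I(x'_j),\bar g(x'_j)).$$

Finally, we fix $\delta\in(0,1]$ and a prior $P_{\mathbb N}$ on the number of queries. A pair $(I,t)$ is *admissible* if $|I|=kt<m$ and $P_{\mathbb N}(t)>0$. These are the pairs for which the bound is defined and finite.

¹ Nonnegativity is a condition on the cost. It holds for the rank loss used in [1], because exchanging relevant and irrelevant alternatives changes the sign of the difference in (1).

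## 3 A New Proof Strategy

We first prove a tail estimate by examining its worst case. We then apply it to every query set.

### 3.1 The Worst-Case Distribution

The following statement is a form of Hoeffding's inequality. What we contribute is its proof.

**Lemma 1.** *Let $S$ be the sum of $N\ge1$ i.i.d. variables of mean $p$, with values in a finite set $V\subset[0,1]$. Then, for every $q\le p$,*

$$\mathbb P(S<Nq)<e^{-2N(p-q)^2}.$$

*Proof:* Fix $V$, $N$ and $q$. The distributions $\mu$ on $V$ with mean $p_\mu\ge q$ form a nonempty compact set. Choose one that maximizes the continuous function

$$\Phi(\mu)=e^{2N(p_\mu-q)^2}\,\mathbb P_\mu(S<Nq)=e^{2N(p_\mu-q)^2}\sum_{v_1+\dots+v_N<Nq}\mu(v_1)\cdots\mu(v_N).$$

From now on, $p$ and $s^2$ denote the mean and variance of this maximizer. Note that $s^2\le\mathbb E_{v\sim\mu}(v-\frac12)^2\le\frac14$.

Suppose that $\Phi(\mu)\ge1$. Then $\mathbb P_\mu(S<Nq)>0$. Also $p>q$, since $p=q$ would give $S<\mathbb ES$ almost surely. For small $\eta>0$, the weights

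$$\mu_\eta(v)=\mu(v)\,\bigl(1+\eta(p-v)\bigr)$$

thus form a distribution of mean $p-\eta s^2\ge q$. This reweighting multiplies each term of the sum by $\prod_i(1+\eta(p-v_i))$, whose derivative at $\eta=0$ is $Np-\sum_iv_i$. Hence

$$\frac{d}{d\eta}\ln\Phi(\mu_\eta)\Big|_{\eta=0}=\underbrace{\mathbb E_\mu[\,Np-S\mid S<Nq\,]}_{>\;N(p-q)}\;-\;\underbrace{4s^2N(p-q)}_{\le\;N(p-q)}\;>\;0,\tag{2}$$

which contradicts the maximality of $\mu$. So $\Phi<1$ on the whole set. ∎

### 3.2 The Bound for All Query Sets

We can now prove Theorem 8 of [1]. We place the quantifier over query sets inside the probability, as adaptive querying requires. This implies the statement printed in [1], where it stands outside.

**Theorem 2.** *With probability greater than $1-\delta/2$, all admissible pairs $(I,t)$ satisfy*

$$\Delta_I\le\hat\Delta_I+r_t,\qquad\text{where}\quad r_t=\sqrt{\frac{\ln\binom m{kt}-\ln P_{\mathbb N}(t)+\ln(2/\delta)}{2(m-kt)}}.$$

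*Proof:* Fix $(I,t)$ in advance, and condition on $Z$, $\bar g$ and the examples indexed by $I$. Then $\mathcal R_I$ and $\bar g$ are fixed. Their disagreements on the other $N=m-kt$ instances are i.i.d., take finitely many values in $[0,1]$, and have mean $\Delta_I$. Lemma 1 with $q=\Delta_I-r_t$ gives

$$\mathbb P\bigl(\hat\Delta_I<\Delta_I-r_t\bigr)<e^{-2Nr_t^2}=\frac\delta2\,P_{\mathbb N}(t)\binom m{kt}^{-1}$$

conditionally, and hence unconditionally. Summing over the $\binom m{kt}$ sets $I$ and then over $t$ gives a failure probability below $\delta/2$. ∎

This completes the proof of the main theorem. For completeness, we also derive the risk bound that [1] obtains by combining it with their Theorem 1 and Lemma 4.

**Corollary 3.** *Split $Z$, independently of the data, into $K$ folds $Z_1,\dots,Z_K$ of equal size. Let $\bar f_j$ be learned on the folds other than $Z_j$, and let $\bar g$ be uniform over $\bar f_1,\dots,\bar f_K$. With probability greater than $1-\delta$, all admissible pairs $(I,t)$ satisfy*

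$$\epsilon(\mathcal R_I)\le\frac1K\sum_{j=1}^K\hat\epsilon_{Z_j}(\bar f_j)+\sqrt{\frac K{2n}\ln\frac{2K}\delta}+\hat\Delta_I+r_t.$$

*Proof:* The true label is one of those in the maximum (1), so taking expectations gives $\epsilon(\mathcal R_I)\le\frac1K\sum_j\epsilon(\bar f_j)+\Delta_I$. Given $\bar f_j$, its $n/K$ costs on $Z_j$ are i.i.d. and take finitely many values. By Lemma 1, the probability that $\epsilon(\bar f_j)-\hat\epsilon_{Z_j}(\bar f_j)$ exceeds the displayed square root is below $\delta/(2K)$. Add these $K$ failure probabilities to that of Theorem 2. ∎

## 4 Comparison

Nothing in this section is needed for the proofs above.

### 4.1 What the Theorem Contains

The proof in [1] is brief because it cites Hoeffding's inequality. The next proposition, an instance of the standard tensor power trick, shows that this citation carries the content of the theorem. Its proof must therefore be counted in any comparison.

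**Proposition 4.** *Theorem 2 implies Lemma 1 with a non-strict inequality.*

*Proof:* Let $\mu$ be a distribution on $V$ of mean $p>q$, the case $p=q$ being trivial. For $A$ large enough, choose distinct permutations $y_*$ and $y_v$, $v\in V$. Put $w(y_v)=v$, and $w=0$ on all other permutations. Take $\mathcal X=V$, $\mathcal D_{\mathcal X}=\mu$, $\mathcal L_x=\sigma_A$ and $c(y,\ell)=w(y)\,\mathbb I[y\ne\ell]$, with any labeling. Then $d_c(y,y')=w(y)$ for $y\ne y'$. So for $\mathcal R_I(v)=y_v$ and $\bar g\equiv y_*$, the disagreement at $v$ equals $v$.

Let $S_M$ be a sum of $M$ independent draws from $\mu$. For large $M$, apply Theorem 2 with $k=1$, $P_{\mathbb N}(1)=1$, $m=M+1$ and $\delta=2(M+1)e^{-2M(p-q)^2}$, so that $r_1=p-q$. Taking $M=bN$ and splitting the sum into $b$ blocks gives

$$\mathbb P(S_N<Nq)^b\le\mathbb P(S_{bN}<bNq)\le(bN+1)\,e^{-2bN(p-q)^2}.$$

Take $b$-th roots and let $b\to\infty$. ∎

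### 4.2 What the Proofs Use

Table 1 compares our proof with that of [1], completed by the short proof of Hoeffding's inequality in [12, Lemma 1.8 and Theorem 1.9].

**Table 1.** Steps of the two complete proofs.

| Step | [1] with [12] | This paper |
|---|---|---|
| Starting point | Markov's inequality for an exponential | a maximum on a compact set |
| Auxiliary estimate | Hoeffding's lemma | none |
| Differentiation | second derivative, at every exponential tilt | first derivative, at one point |
| Integration | twice | none |
| Parameter to tune | one | none |
| Variance at most $1/4$ | used | used |
| Conditioning and union bound | used | used |

The saving does not come from a weaker estimate. For $0<q<p<1$, the binary relative entropy satisfies

$$\mathrm{kl}(q,p)=\int_q^p\frac{u-q}{u(1-u)}\,du>2(p-q)^2.$$

In the proof of Lemma 1, replace $2(p_\mu-q)^2$ by $\mathrm{kl}(q,p_\mu)$ and restrict the mean to $[q,p_0]$, for any $p_0\in(q,1)$. The perturbation respects this restriction, because it does not increase the mean. The factor $4s^2$ in (2) becomes $s^2/(p(1-p))$, which is at most $1$ since $v^2\le v$. The same proof therefore gives Hoeffding's sharper bound $\mathbb P(S<Nq)\le e^{-N\,\mathrm{kl}(q,p)}$.

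Finiteness of $V$ is not essential either. Round arbitrary $[0,1]$-valued variables up to multiples of $2^{-j}$. As $j\to\infty$, the means decrease to $p$ and the tail events increase to $\{S<Nq\}$, so the last bound passes to the limit. The cases $q\le0$, $q=p$ and $p=1$ of Lemma 1 are immediate. Thus Lemma 1 and Theorem 2 hold, with their strict inequalities, for any $[0,1]$-valued disagreement.

## 5 Conclusion

We proved the uniform bound of [1] by differentiating once at a worst-case distribution. The limitation of the argument is that it is written for identically distributed variables, which is all the theorem needs, and gives no estimate of exponential moments for use elsewhere. In return, (1) it rests only on the existence of a maximum, the product rule and a one-line variance bound, (2) it keeps every constant of the original statement, and (3) it covers noisy labels at no extra cost.
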